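# The Average Sensitivity of Optimal Value Functions in Linearly Drifting Markovian Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Markov decision process (MDP) with $n$ states, costs in $[0,1]$ and discount factor $\alpha$. If its transition function changes by $\varepsilon$, its normalized optimal value function changes by at most $\tau=\alpha\varepsilon/(1-\alpha)$. We determine how far this Lipschitz bound can be improved *on average* along a line segment of transition functions of length $\varepsilon$. For $n\ge4$, $\tau\ge1$ and no limit on the number of actions, the largest possible average rate of change is $\Theta(n\log(1+\sqrt\tau/n))$. The worst-case number of policies needed to stay within a small constant of optimality along the segment has the same order. For a fixed policy the largest average rate is only $\Theta(\min\{n,\sqrt{n\log(1+\tau/n)}\})$. The main construction is an MDP in which the controller reports the position of the environment on the segment and random checks keep the reports honest. Finally, if the horizon may be doubly exponential in $n$, two actions per state suffice for exponentially many oscillations of nearly full size.

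**Keywords:** Markov decision processes, changing environments, drift, value function bounds, lower bounds, finite-memory testing

## 1. Introduction

A controller is usually computed from a model, and the system that the model describes seldom stays the same. Often a single quantity is responsible for the change, such as a failure rate or a noise level. If the system follows one transition law with probability $1-\theta$ and another with probability $\theta$, its transition function is

$$p_\theta=(1-\theta)\,p_0+\theta\,p_1,\qquad 0\le\theta\le1. \tag{1}$$

How much does the optimal value function move as $\theta$ drifts, and how often must the policy be replaced?

Csáji and Monostori (2008) proved that the optimal value function is Lipschitz continuous in the transition function, with a constant independent of the number of states. They noted that the same bound holds for a fixed policy. Their experiments suggested that the change is much smaller in an average case, and they proposed drifting environments for further study. We give their observation a precise form by averaging the rate of change over $\theta$ in (1), and we find the worst possible order of this average.

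Write $n$ for the number of states, $\varepsilon$ for the length of the segment, and $\tau=\alpha\varepsilon/(1-\alpha)$ for the Lipschitz constant given by their theorem. Costs and normalized values lie in $[0,1]$. Our contributions are the following.

1. The average rate of change of the optimal value function is $O(n\log(1+\sqrt\tau/n))$. That many policies suffice for any constant accuracy along the segment (Theorem 6). This upper bound combines two known techniques.

2. Our main result is that both bounds are attained up to absolute constants, for all $n\ge4$ and $\tau\ge1$, with accuracy $1/32$ in the second (Theorem 8). The examples have $O(n+\log\tau)$ actions per state.

3. For a fixed policy, with $n\ge2$ and $\tau\ge1$, the exact order is $\min\{n,\sqrt{n\log(1+\tau/n)}\}$ (Theorem 7). Hence evaluation and optimization share a Lipschitz bound but behave differently on average.

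4. With at most $m\ge2$ actions per state, $n\ge6$ and an unrestricted horizon, the worst average rate lies between $(2m-1)^{\lfloor n/2\rfloor-3}$ and $nm^n$ (Theorem 13).

5. We deduce an average-case estimate for the quantity that governs learning in $(\varepsilon,\delta)$-MDPs, when the changes come from fluctuations of $\theta$ (Corollary 14).

All proofs are given in the appendix.

## 2. Definitions and Preliminaries

We consider finite discounted MDPs with transition function $p$, immediate cost $g(x,a)\in[0,1]$ and discount factor $\alpha\in(0,1)$. Policies are stationary and may be randomized. The expected discounted cost of policy $\pi$ is $J^\pi$, and $J^*=\min_\pi J^\pi$. Some deterministic policy attains this minimum in all states at once. Transition functions are compared in the norm

$$\|p-p'\|_1=\max_{x,a}\sum_y|p(y|x,a)-p'(y|x,a)|.$$

Logarithms are natural.

**Definition 1** *Let $0<\varepsilon\le2$. An $(n,\alpha,\varepsilon)$-drift is a family of MDPs $(\mathcal M_\theta)_{\theta\in[0,1]}$ with at most $n$ states and discount factor $\alpha$, which differ only in their transition functions. These are given by (1), with $\|p_1-p_0\|_1\le\varepsilon$. We write*

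$$\tau=\frac{\alpha\varepsilon}{1-\alpha},\qquad v^\pi_\theta=(1-\alpha)J^\pi_\theta,\qquad v^*_\theta=(1-\alpha)J^*_\theta .$$

The entries of $v^\pi_\theta$ are rational functions of $\theta$ with values in $[0,1]$. Consequently, $[0,1]$ splits into finitely many intervals, on each of which a single deterministic policy is optimal.

**Definition 2** *For $v=v^*$ or $v=v^\pi$, the length of $v$ is*

$$\mathcal L(v)=\int_0^1\|\partial_\theta v_\theta\|_\infty\,d\theta .$$

*A policy $\pi$ is $\eta$-optimal at $\theta$ if $\|v^\pi_\theta-v^*_\theta\|_\infty\le\eta$. We denote by $\mathcal N(\eta)$ the smallest size of a set of policies that contains an $\eta$-optimal policy for every $\theta$.*

The length is both the average rate of change and the total distance that the value function travels during the drift.

## 3. Known Perturbation Results

We recall two results. The first is Theorem 11 of Csáji and Monostori (2008), in our notation.

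**Theorem 3** *In every $(n,\alpha,\varepsilon)$-drift, $\|v^*_\theta-v^*_{\theta'}\|_\infty\le\tau|\theta-\theta'|$. In particular, $\mathcal L(v^*)\le\tau$.*

This is a relative of the simulation lemma of Kearns and Singh (2002), whose tight form is due to Lobel and Parr (2024). As a pointwise bound it has the right order. Take a state of cost 0 that moves with probability $\varepsilon\theta/2$ to an absorbing state of cost 1, and otherwise stays. Its value is

$$v_\theta=\frac{\tau\theta}{2+\tau\theta}. \tag{2}$$

The slope at $\theta=0$ is $\tau/2$. The length, however, is only $\tau/(2+\tau)$, which lies in $[1/3,1)$ for $\tau\ge1$.

The second result is the matrix forest theorem (see Chebotarev and Agaev, 2002). A *rooted forest* is an acyclic set of arcs with at most one arc leaving each vertex. The *root* of $x$ is the end of the path that starts at $x$.

**Theorem 4** *Give each arc $(x,y)$, $x\ne y$, of a finite vertex set a weight $w(x,y)\ge0$, and give each forest the product of its arc weights. Let $L_w(x,y)=-w(x,y)$ for $x\neq y$, and $L_w(x,x)=\sum_{y\ne x}w(x,y)$. Then $(I+L_w)^{-1}(x,y)$ is the probability that $y$ is the root of $x$ in a rooted forest drawn in proportion to its weight.*

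## 4. Value Function Bounds for Linear Drifts

Accumulated changes of optimal values appear in the regret analysis of Ortner et al. (2019). They bound the variation of the optimal average reward by adding up worst-case perturbation bounds. The dependence of values on a different single parameter, the discount factor, was studied by Lehrer et al. (2016) and by Feinberg and He (2026). Here we use the fact that the transition function moves along a line.

### 4.1 Optimal Value Functions

Away from the ends of the segment, the rate of change is much smaller than $\tau$ when $\tau$ is large.

**Lemma 5** *In every $(n,\alpha,\varepsilon)$-drift, for every policy $\pi$ and $0<\theta<1$,*

$$\|\partial_\theta v^\pi_\theta\|_\infty\le\psi(\theta):=\min\left\{\frac{n}{4\theta(1-\theta)},\ \sqrt{\frac{\tau}{8\theta(1-\theta)}}\right\}.$$

Neither estimate requires a new idea. The first is an infinitesimal form of the relative perturbation bounds of O'Cinneide (1993) and Solan (2003). The second uses the total variance argument of Azar et al. (2013). Integration gives the following.

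**Theorem 6** *Let $B=2n\log(1+\sqrt{2\tau}/n)$. Every $(n,\alpha,\varepsilon)$-drift satisfies $\mathcal L(v^*)\le B$, and $\mathcal N(\eta)\le\lceil B/\eta\rceil$ for all $\eta>0$.*

### 4.2 Case of a Fixed Policy

A single policy cannot, in general, keep up the rate $\psi$ along the whole segment.

**Theorem 7** *Let $F=\min\{n,\sqrt{n\log(1+\tau/n)}\}$. Every policy in every $(n,\alpha,\varepsilon)$-drift satisfies $\mathcal L(v^\pi)\le\min\{n,3F\}$. Conversely, there is an absolute constant $c_0>0$ such that, whenever $n\ge2$ and $\tau\ge1$, some $(n,\alpha,\varepsilon)$-drift with one action per state has length at least $c_0F$.*

A Markov chain of the form (1) is a finite automaton that tosses a coin of bias $\theta$. Theorem 7 is therefore close to results on finite-memory inference (Hellman and Cover, 1970). In particular, Leighton and Rivest (1986) used a tree formula to show that $n$ states estimate a bias only to accuracy of order $n^{-1/2}$. Aaronson and Drucker (2011) limited the oscillations of such automata by degree arguments.

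## 5. Lower Bounds for Optimal Value Functions

In view of Theorem 7, one might expect that Theorem 6 can be improved as well. Our main result shows that it cannot.

**Theorem 8** *There is an absolute constant $c_1>0$ with the following property. For all $n\ge4$, $\alpha\in(0,1)$ and $\varepsilon\in(0,2]$ with $\tau\ge1$, some $(n,\alpha,\varepsilon)$-drift with $O(n+\log\tau)$ actions per state satisfies*

$$\mathcal L(v^*)\ge c_1\,n\log\Big(1+\frac{\sqrt\tau}{n}\Big)\qquad\text{and}\qquad \mathcal N(1/32)\ge c_1\,n\log\Big(1+\frac{\sqrt\tau}{n}\Big).$$

*The first bound holds already for the total variation of the value of one state.*

Table 1 compares the resulting orders.

| | $\tau=n$ | $\tau=n^2$ | $\tau=n^3$ | $\tau\ge e^n$ |
|---|---|---|---|---|
| Lipschitz constant | $n$ | $n^2$ | $n^3$ | $\tau$ |
| Length of $v^*$ | $\sqrt n$ | $n$ | $n\log n$ | $n\log\tau$ |
| Length of $v^\pi$ | $\sqrt n$ | $\sqrt n$ | $\sqrt{n\log n}$ | $n$ |

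Table 1: Worst-case orders. Every entry is tight up to a constant factor.

### 5.1 Testers

We view the controller as a prover who tries to convince a finite-state verifier of a statement about $\theta$. This viewpoint, and the use of random spot checks, come from interactive proof systems (see Dwork and Stockmeyer, 1992).

**Definition 9** *A tester is a finite controlled Markov chain whose transition probabilities are affine in $\theta\in[0,1]$. It has an entry state and two absorbing exits, accept and reject. Its size is the number of states other than the exits, and $\zeta$ denotes its exit time.*

*A certificate at $\theta$ is a function $W$ from the states to $[0,1]$ with $W(\mathrm{accept})=0$, $W(\mathrm{reject})=1$ and*

$$W(x)\le\sum_y p_\theta(y|x,a)W(y)\qquad\text{for all }x,a. \tag{3}$$

*Its strength is its value at the entry.*

A tester becomes a drift as follows. Give cost 0 to *accept* and cost 1 to all other states. At each step, make a transition of the tester with probability $\varepsilon/2$, and otherwise stay.

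**Lemma 10** *A tester of size at most $n-2$ yields an $(n,\alpha,\varepsilon)$-drift in this way. For every policy $\pi$, initial state $x$ and event $E$ that implies acceptance,*

$$1-\mathbb P(\mathrm{accept})\ \le\ v^\pi_\theta(x)\ \le\ 1-\mathbb P(E)+\frac2\tau\,\mathbb E[\zeta\mathbf 1_E],$$

*where the probabilities refer to the tester. Every certificate at $\theta$ satisfies $W(x)\le1-\mathbb P(\mathrm{accept})$.*

### 5.2 A Simple Example

Fix an integer $K\ge1$. For $\theta=e^{-s}$ with $0\le s\le3K$, put

$$u=\operatorname{dist}(s,6\mathbb Z),\qquad u_+=u,\qquad u_-=3-u,\qquad q(t)=\frac{\cosh t}{1+\cosh t}.$$

As $s$ increases, $u$ sweeps the interval $[0,3]$ a total of $K$ times.

We define two testers $\mathcal C_+$ and $\mathcal C_-$, called *coins*. Each has an entry $x$ and one further state $y$. The actions at $x$ are the numbers $b=e^{-3j}$ with $0\le j\le K$, where $j$ is even for $\mathcal C_+$ and odd for $\mathcal C_-$.

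- At $x$, action $b$ accepts with probability $b\theta/2$, rejects with probability $b^2/4$, moves to $y$ with probability $\theta/4$, and otherwise stays.
- State $y$ rejects with probability $\theta$ and otherwise returns to $x$.

The odds of rejection under action $b$ are $(b^2+\theta^2)/(2b\theta)=\cosh(s-3j)$.

**Lemma 11** *For $0\le s\le3K$, the coin $\mathcal C_\pm$ has a certificate of strength $q(u_\pm)$. Some policy is rejected with probability exactly $q(u_\pm)$ and has $\mathbb E\zeta\le2e^{6K}$.*

Thus four states, including the exits, already give a length of order $\log\tau$. Values that oscillate on a logarithmic scale of the discount rate are known in two-player games (Vigeral, 2013). Producing such oscillations from geometrically spaced choices is an idea found in Ziliotto (2016) and in Sorin and Vigeral (2015).

### 5.3 Testing Digits with Few States

To gain a factor of $n$, we make the value oscillate many times during each sweep. For $k\ge0$ and a residue $r$ modulo 16, let

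$$\Gamma_k=2^{-k}\mathbb Z\cap[1,2],\qquad \Gamma_{k,r}=\{c\in\Gamma_k:\ 2^kc\equiv r \pmod{16}\}.$$

**Lemma 12** *There is an absolute constant $C$ such that for all $K\ge1$, $k\ge0$ and $r$ there is a tester $\mathcal T_{k,r}$ of size at most $C2^k$ with the following properties. Let $0\le s\le3K$ and $u\in[1,2]$.*

*(a) If $\operatorname{dist}(u,\Gamma_{k,r})\ge2\cdot2^{-k}$, there is a certificate of strength $1/4$.*

*(b) If $\operatorname{dist}(u,\Gamma_{k,r})\le2^{-k}$, some policy is accepted with probability at least $1-2^{-16}$ and has $\mathbb E\zeta\le Ce^{6K}4^k$.*

We describe the idea. A random walk with about $2^k$ positions can compare $u$ with a grid point $c$. Storing $c$ as well would take about $4^k$ states. Instead, the controller reports $c$ at every step, which gives it the opportunity to lie.

A lie of size $2^{i-k}$ can be exposed by a tester of level $k-i$, which is $2^i$ times smaller. We call such testers at random, often enough to make lying unprofitable. An MDP has no call stack, so a separate copy is needed for each state to which a call may return. We therefore round the position of the walk, without bias, before each call. Then $O(2^{3i/4})$ return states suffice, and the sizes of all the copies form a convergent series.

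### 5.4 A Pathological Example

With at most $m$ actions per state there are at most $m^n$ deterministic policies. Theorem 7 then gives $\mathcal L(v^*)\le nm^n$ for every horizon. An exponential dependence on $n$ is unavoidable.

**Theorem 13** *Let $m\ge2$, $k\ge0$, $0<\eta\le1/8$, $n=2k+6$ and $N=(2m-1)^k$. There is a threshold $\tau_0=\exp(O(N\log(1/\eta)))$ such that the following holds whenever $\tau\ge\tau_0$. Some $(n,\alpha,\varepsilon)$-drift with at most $m$ actions per state has a state $o$ and parameters $\theta_0>\dots>\theta_N$ with*

$$v^*_{\theta_j}(o)\le\eta\quad(j\text{ even}),\qquad v^*_{\theta_j}(o)\ge1-\eta\quad(j\text{ odd}).$$

*Moreover, $\mathcal N(1/4)\ge N/(4n)$.*

Parametric linear programs can have exponentially many breakpoints (Murty, 1980). In Theorem 13 the value itself crosses almost its whole range each time, so approximation does not remove the effect. The proof folds the parameter interval repeatedly, in the spirit of Ben-Tal and Nemirovski (2001) and Allamigeon et al. (2018).

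### 5.5 Consequences for $(\varepsilon,\delta)$-MDPs

Suppose that the environment at time $t$ is $\mathcal M_{\theta_t}$, where $\limsup_t|\theta_t-\theta|\le r$. This is an $(r\varepsilon,0)$-MDP with base $\mathcal M_\theta$ in the sense of Csáji and Monostori (2008). Under the assumptions of their Theorem 20, the asymptotic error of asynchronous value iteration is at most $4\rho_r(\theta)/(1-\alpha)$, where

$$\rho_r(\theta)=\max\{\|J^*_{\theta'}-J^*_\theta\|_\infty:\ \theta'\in[0,1],\ |\theta'-\theta|\le r\}.$$

Theorem 3 gives $\rho_r(\theta)\le r\tau/(1-\alpha)$. For an average base point, the length takes the place of $\tau$.

**Corollary 14** *In every drift,*

$$\int_0^1\rho_r(\theta)\,d\theta\le\frac{2r\,\mathcal L(v^*)}{1-\alpha}\qquad\text{and}\qquad\lim_{r\to0}\frac1r\int_0^1\rho_r(\theta)\,d\theta=\frac{\mathcal L(v^*)}{1-\alpha}.$$

By Theorems 6 and 8, for $n\ge4$ and $\tau\ge1$, the factor $\tau$ can be replaced on average by one of order $n\log(1+\sqrt\tau/n)$. No smaller order is valid for all $r$. This sharpness concerns $\rho_r$, not the error of a particular learning algorithm.

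## 6. Conclusion

Along a linear drift, the Lipschitz constant $\tau$ overstates the average sensitivity of the optimal value function. For $n\ge4$, $\tau\ge1$ and unrestricted action sets, the correct worst-case order is $n\log(1+\sqrt\tau/n)$. A fixed policy obeys a different law, whose value is much smaller for long horizons.

Several questions remain. The constants in Lemma 12 are very large, and we have not optimized them. We do not know the joint dependence on $n$ and $\tau$ for a bounded number of actions, or the exact base of the exponential growth in Section 5.4. Drifts with several parameters are a natural next case.

## Appendix A. Proofs

**Lemma 5** *Every policy satisfies $\|\partial_\theta v^\pi_\theta\|_\infty\le\psi(\theta)$.*

**Proof** We may assume that there are exactly $n$ states. Let $P=(1-\theta)P_0+\theta P_1$ and $g$ be the transition matrix and cost vector of $\pi$, and let $v=v^\pi_\theta$.

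*First estimate.* We have $v=(I+\frac{\alpha}{1-\alpha}(I-P))^{-1}g$, so Theorem 4 applies with $w(y,z)=\frac\alpha{1-\alpha}P(y,z)$.

Mark every vertex of a forest with 0 or 1, and let $S$ be the number of marks equal to 1. The weight of a marked forest is $\theta^S(1-\theta)^{n-S}$ times the product of $\frac\alpha{1-\alpha}P_i(y,z)$ over its arcs $(y,z)$, where $i$ is the mark of $y$. Summing over the marks recovers the original weight. Hence $v(x)=\mathbb Ef$, where $f\in[0,1]$ is the cost at the root of $x$.

The law of the marked forest is an exponential family with statistic $S$ and natural parameter $\omega=\log(\theta/(1-\theta))$. Therefore

$$\partial_\omega v(x)=\operatorname{Cov}(f,S),\qquad \partial_\omega\mathbb ES=\operatorname{Var}S. \tag{4}$$

Since $|\operatorname{Cov}(f,S)|\le\frac12\sqrt{\operatorname{Var}S}\le n/4$ and $d\theta=\theta(1-\theta)\,d\omega$, the first estimate follows.

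*Second estimate.* Put $D=P_1-P_0$, $U=(I-\alpha P)^{-1}$ and $V=P(v^2)-(Pv)^2$, with squares taken entrywise. Then $\partial_\theta v=\alpha UDv$.

We have $P\ge\theta D$ where $D>0$, and $P\ge(1-\theta)|D|$ where $D<0$. Each row of $D$ sums to zero, and its positive and negative parts each have mass at most $\varepsilon/2$. The Cauchy–Schwarz inequality gives

$$(Dv)(y)^2\le V(y)\sum_{z:\,P(y,z)>0}\frac{D(y,z)^2}{P(y,z)}\le\frac{\varepsilon\,V(y)}{2\theta(1-\theta)}.$$

By convexity, $v^2\le(1-\alpha)g^2+\alpha(Pv)^2$. Equivalently, $\alpha V\le(1-\alpha)g^2-(I-\alpha P)v^2$. Applying $U$ and using $g^2\le g$, we get $\alpha UV\le v-v^2\le1/4$.

The rows of $\alpha U$ sum to $\alpha/(1-\alpha)$. A second application of Cauchy–Schwarz yields

$$|\partial_\theta v(x)|^2\le\frac{\alpha}{1-\alpha}\cdot\frac{\varepsilon}{2\theta(1-\theta)}\cdot\frac14 .\qquad\blacksquare$$

**Theorem 6** *We have $\mathcal L(v^*)\le B$ and $\mathcal N(\eta)\le\lceil B/\eta\rceil$.*

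**Proof** Let $a=n/4$ and $b=\sqrt{\tau/8}$. Using $\theta(1-\theta)\le e^{-|\omega|}$ and $\min\{x,y\}\le2xy/(x+y)$, we obtain

$$\int_0^1\psi\,d\theta\le2\int_0^\infty\frac{2ab\,e^{-\omega/2}}{a+b\,e^{-\omega/2}}\,d\omega=8a\log(1+b/a)=B.$$

Since $v^*$ agrees piecewise with the value of a policy, $\mathcal L(v^*)\le B$.

Split $[0,1]$ into $\lceil B/\eta\rceil$ intervals, on each of which $\psi$ has integral at most $\eta$. In each interval take a policy that is optimal at the point which halves this integral. Within the interval, both its value and the optimal value stay within $\eta/2$ of their common value at that point. ■

**Lemma 10** *The value of the drift obtained from a tester obeys the bounds of Section 5.1.*

**Proof** Two transition functions are at distance at most 2, so the slowed ones are at distance at most $\varepsilon$. Each transition of the tester now takes an independent geometric time $H$ with $\mathbb E\alpha^H=\beta:=\tau/(\tau+2)$. Thus

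$$v^\pi_\theta(x)=1-\mathbb E[\beta^\zeta\mathbf 1_{\mathrm{accept}}].$$

Both bounds follow from $1\ge\beta^\zeta\ge1-2\zeta/\tau$.

Under any policy, a certificate evaluated along the trajectory is a bounded submartingale. Its limit is 0 on acceptance and at most 1 otherwise. This proves the last claim. ■

**Theorem 7** *The largest length of the value of a fixed policy has order $F$, and it is at most $n$.*

**Proof** *Upper bound.* By (4), $\int\operatorname{Var}S\,d\omega\le n$. Every covariance $\operatorname{Cov}(\mathbf 1_{S\ge j},S)$ is nonnegative, so

$$|\operatorname{Cov}(f,S)|\le\mathbb E(S-\mathbb ES)^+=\operatorname{Cov}(\mathbf 1_{S>\mathbb ES},S)\le\sum_{j=1}^n\operatorname{Cov}(\mathbf 1_{S\ge j},S)=\operatorname{Var}S.$$

The right side does not depend on the initial state. Hence $\mathcal L(v^\pi)\le n$.

Next, let $R=\log(1+\tau/n)$. On $|\omega|\le R$ we use $\|\partial_\omega v\|_\infty\le\frac12\sqrt{\operatorname{Var}S}$ and Cauchy–Schwarz, which give a contribution of at most $\frac12\sqrt{2nR}$. By the second estimate of Lemma 5, the remaining range contributes at most $\sqrt{2\tau}\,e^{-R/2}\le\sqrt{2nR}$. The sum is less than $3\sqrt{nR}$.

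*Lower bound.* Now put $n'=\min\{n,\tau\}$ and $R=\min\{n',\log(1+\tau/n')\}$. Then $R\ge\log2$ and $\sqrt{n'R}\ge F\sqrt{\log2}$. Let $\gamma$ be a small absolute constant. If $\gamma\sqrt{n'R}<2$, example (2) suffices. Otherwise let $N\ge2$ be the largest power of two not exceeding $\gamma\sqrt{n'R}$, and put $d=R/N$ and $L=\lceil8/d\rceil$.

For $0<i<N$, we compare $\theta$ with $e^{-id}$ by a walk that starts at 0 and stops at $\pm L$. It moves up with probability $\theta/2$, moves down with probability $e^{-id}/2$, and otherwise stays. Arrange these comparisons in the balanced binary search tree with leaves $0,\dots,N-1$. Accept at even leaves and reject at odd ones. Including the exits, the number of states is at most $16N^2/R+2N$, which is at most $n$ for small $\gamma$.

Let $\theta=e^{-(j+1/2)d}$ with $0\le j<N$, and put $\Delta_i=|j+\frac12-i|$. By the gambler's ruin formulas, comparison $i$ errs with probability at most $e^{-8\Delta_i}$. Its mean duration is at most

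$$\frac{2L}{|\theta-e^{-id}|}\le\frac{2Le^R}{d\,\Delta_i}.$$

So the event $E$ that the search ends at leaf $j$ has probability at least $1-2e^{-4}/(1-e^{-8})>0.96$.

The indices on the correct search path have distinct 2-adic valuations. Hence at most $a+1$ of them satisfy $\Delta_i<2^{a-1}$, and along this path

$$\sum_i\frac1{\Delta_i}\le\sum_{a\ge1}(a+1)2^{2-a}=12.$$

Since $n'e^R\le2\tau$, we get $\mathbb E[\zeta\mathbf 1_E]\le24Le^R/d=O(\gamma\tau)$. This is at most $\tau/64$ for small $\gamma$. By Lemma 10, the value of the entry is below $0.08$ for even $j$ and above $0.96$ for odd $j$. The length is therefore at least $(N-1)/2$. ■

**Lemma 11** *The coin $\mathcal C_\pm$ has a certificate of strength $q(u_\pm)$, and a policy attains this rejection probability in mean time at most $2e^{6K}$.*

**Proof** The minimum of $|s-3j|$ over the available actions is $u_\pm$. Put $W(x)=q(u_\pm)$ and $W(y)=\theta+(1-\theta)W(x)$. At $y$, condition (3) holds with equality. At $x$ it reads

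$$\frac{b^2+\theta^2}{4}\,(1-W(x))\ge\frac{b\theta}{2}\,W(x),$$

which is the true inequality $\cosh(s-3j)\ge\cosh u_\pm$.

A minimizing action is rejected with probability $q(u_\pm)$. Each attempt from $x$ takes at most two steps and exits with probability $(b+\theta)^2/4\ge e^{-6K}$. ■

**Lemma 12** *There are testers $\mathcal T_{k,r}$ of size at most $C2^k$ with properties (a) and (b).*

**Proof** *Step 1: constants.* Fix $\lambda\in(0,1]$ with $\lambda\le q'\le1$ on $[1,4]$. Choose, in this order, an even integer $\ell$, an integer $i_0\ge1$, the number $M=2^{i_0+3}$, and an integer $i_1\ge i_0$, such that

$$\frac8{\lambda\ell}\le2^{-18},\qquad\frac{56}\lambda\sum_{i\ge i_0}i\,2^{-3i/4}\le2^{-17},\qquad32M\sum_{i\ge i_1}i\,2^{-i/4}\le\frac14. \tag{5}$$

Let $G_i=1$ for $i<i_1$ and $G_i=2^{\lfloor3i/4\rfloor}$ for $i\ge i_1$. Choose $\sigma\in(0,1/3]$ with

$$\frac{224\,\sigma}\lambda\sum_{i\ge i_0}\frac{2^{5i/4}}{G_i^2}\le2^{-18}. \tag{6}$$

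This is possible because the series converges. Finally, put $C=\max\{18M\ell,\ 16\ell/(\lambda\sigma)\}$. None of these constants depends on $K$, $k$ or $r$.

*Step 2: construction.* We use strong induction on $k$. For $k<i_0$ the construction calls no smaller tester, so the base case is included. If $\Gamma_{k,r}$ is empty, the tester rejects at once. Otherwise put

$$h=2^{-k},\qquad L=\ell\,2^k,\qquad b_i=\lceil i/8\rceil,\qquad a_i=28\,\sigma\,2^{5i/4}\,\frac hL\qquad(i_0\le i\le k).$$

Partition $\Gamma_{k,r}$ into nonempty *classes* according to the residue of $2^kc$ modulo $M$. There are at most $M$ classes, and distinct points of a class are at least $Mh$ apart.

The tester has an entry $o$, two states *low* and *high*, and *walk states* $(Q,\xi,z)$. Here $Q$ is a class, $\xi\in\{+,-\}$, and $z$ is an integer with $0<z<L$. For every $Q$ and $\xi$, we identify $(Q,\xi,0)$ with *low* and $(Q,\xi,L)$ with *high*.

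At $o$ the controller chooses a class $Q$. The next state is $(Q,\xi,L/2)$ with a uniformly random sign $\xi$. State *low* accepts with probability $\sigma$, and state *high* rejects with probability $\sigma$. Otherwise both return to $o$.

At $(Q,\xi,z)$ the controller chooses a *report* $c\in Q$. Put $c_+=c$ and $c_-=3-c$. One of the following *moves* is then made.

1. With probability $1/3$, enter a copy of $\mathcal C_\xi$ that belongs to this walk state. Its accept exit leads to position $z$, and its reject exit to position $z+1$.
2. With probability $q(c_\xi+2h)/3$, go to position $z-1$.
3. For each $i_0\le i\le k$, with probability $a_i$, perform an *audit of depth $i$*.
4. With the remaining probability, stay.

These probabilities are valid, since $\sum_ia_i\le56\sigma/\ell\le1/3$.

An audit of depth $i$ first rounds $z$ at random to a neighboring multiple $z'$ of $L/G_i$, with $\mathbb Ez'=z$. (Note that $G_i$ divides $L$.) Let $c'$ be a point of $\Gamma_{k-i}$ nearest to $c$, and let $r'$ be the residue of $2^{k-i}c'$ modulo 16. The process enters a chain of $b_i$ copies of $\mathcal T_{k-i,r'}$.

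Acceptance in any copy leads to the *return state* $(Q,\xi,z')$. Rejection leads to the next copy. If the last copy rejects, the audit *fails* and the whole tester rejects. There is just one such chain for each triple consisting of $i$, $r'$ and the return state.

*Step 3: size.* Outside the audit chains there are at most $3+6ML\le\frac12C2^k$ states. Audits of depth $i$ have at most $2+2M(G_i-1)$ return states. By induction and $b_i\le i$, the number of states in the chains is at most

$$\sum_{i=i_0}^k16\,b_i\big(2+2M(G_i-1)\big)C2^{k-i}\le C2^k\Big(32\sum_{i\ge i_0}i2^{-i}+32M\sum_{i\ge i_1}i2^{-i/4}\Big).$$

By (5), this is at most $\frac12C2^k$.

*Step 4: property (a).* Suppose that $\operatorname{dist}(u,\Gamma_{k,r})\ge2h$. A class cannot meet both $(u-Mh/2,u)$ and $(u,u+Mh/2)$. So for each class $Q$ there is a sign $\xi=\xi(Q)$ such that every $c\in Q$ satisfies

$$c_\xi\le u_\xi-2h\qquad\text{or}\qquad c_\xi\ge u_\xi+Mh/2. \tag{7}$$

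Let $w=(1-\sigma)/4$. Define $W(o)=1/4$, $W(\mathit{low})=w$ and $W(\mathit{high})=w+\sigma$. On walk states, put

$$W(Q,\xi,z)=\begin{cases}w+\sigma z/L,&\xi=\xi(Q),\\ w,&\text{otherwise.}\end{cases}$$

All these values lie in $[w,1/2]$.

We extend $W$ to the embedded testers by the following rule. Suppose that the accept and reject exits of a copy lead to $y$ and $y'$, with $W(y)\le W(y')$, and that $W'$ is a certificate of the copy. On the copy we set

$$W=W(y)+\big(W(y')-W(y)\big)W'.$$

Then (3) holds inside the copy.

For the coins we use the certificates of Lemma 11. For $\mathcal T_{k-i,r'}$ we use a certificate of strength $1/4$ when (a) provides one. Otherwise we use the certificate that vanishes except at *reject*. At the entrance of an audit chain with return state $y$, this gives the value $W(y)+4^{-b_i}(1-W(y))$ in the first case, and $W(y)$ in the second.

Condition (3) holds with equality at $o$, *low* and *high*. It holds at walk states with $\xi\ne\xi(Q)$, because all their successors have $W\ge w$.

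It remains to consider a walk state with $\xi=\xi(Q)$ and a report $c$. Moves 1 and 2 contribute

$$\frac{\sigma}{3L}\big(q(u_\xi)-q(c_\xi+2h)\big) \tag{8}$$

to the expected increment of $W$. Every audit contributes a nonnegative amount, since the rounding is unbiased and $W$ is affine in $z$. In the first case of (7), the quantity (8) is nonnegative as well.

In the second case, $4\cdot2^{i_0}h\le|c-u|\le1$. Hence there is an $i\in[i_0,k]$ such that $h'=2^ih$ satisfies

$$4h'\le|c-u|<8h'.$$

Since $q'\le1$, the quantity (8) is at least $-\frac{10}3\sigma h'/L$.

The point $c'$ used by the audit of depth $i$ has distance between $3.5h'$ and $8.5h'$ from $u$. The points of $\Gamma_{k-i,r'}$ are $16h'$ apart, so $\operatorname{dist}(u,\Gamma_{k-i,r'})\ge2h'$. Thus (a) applies to the testers in this audit. Using $4^{b_i}\le4\cdot2^{i/4}$, we find that the audit contributes at least

$$a_i\,4^{-b_i}\cdot\frac12\ \ge\ \frac72\cdot\frac{\sigma h'}{L}.$$

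This exceeds the possible loss in (8). Therefore $W$ is a certificate of strength $1/4$.

*Step 5: property (b).* Suppose that $|u-c|\le h$ for some $c\in\Gamma_{k,r}$. The policy always chooses the class of $c$ and always reports $c$. In the coins it follows Lemma 11. In an audit of depth $i$ we have $|u-c'|\le h+2^{i-1}h\le2^ih$, so it can follow the policy given by (b) at level $k-i$. Such an audit fails with probability at most $2^{-16b_i}\le4^{-i}$. Its mean duration is at most $i\,Ce^{6K}4^{k-i}$.

Consider the modified process in which failed audits also lead to their return states. It agrees with the true process until an audit fails, at which time the true process exits. Call the part between two visits to $o$ (or between the last visit and the exit) a *round*. In the modified process, the rounds are independent and identically distributed up to reaching *low* or *high*. Their number is geometric with mean $1/\sigma$ and is independent of their outcomes.

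In each move, the expected increment of the position is

$$\tfrac13\big(q(u_\xi)-q(c_\xi+2h)\big)\le-\lambda h/3.$$

By optional stopping, the number $\nu$ of moves in a round satisfies $\mathbb E\nu\le2L/(\lambda h)$.

The conditional second moment of an increment is at most $1+\sum_ia_iL^2/G_i^2$. The drift is negative, so the round can reach *high* only if the martingale part of the position has gained at least $L/2$ at time $\nu$. By Chebyshev's inequality, (5) and (6), this has probability at most

$$\frac4{L^2}\cdot\frac{2L}{\lambda h}\Big(1+\sum_i\frac{a_iL^2}{G_i^2}\Big)=\frac8{\lambda\ell}+\frac{224\,\sigma}\lambda\sum_{i=i_0}^k\frac{2^{5i/4}}{G_i^2}\le2^{-17}.$$

The same number bounds the rejection probability of the modified process.

Over all rounds, the expected number of audits of depth $i$ is at most

$$\frac1\sigma\cdot\frac{2L}{\lambda h}\cdot a_i=\frac{56}\lambda\,2^{5i/4}.$$

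By (5), the probability that some audit fails is at most $2^{-17}$. The true process is therefore accepted with probability at least $1-2^{-16}$.

Outside the audits, a round takes on average at most $2+(1+2e^{6K})\,\mathbb E\nu\le8\ell e^{6K}4^k/\lambda$ steps. Consequently,

$$\mathbb E\zeta\le\frac{8\ell}{\lambda\sigma}e^{6K}4^k+Ce^{6K}4^k\cdot\frac{56}\lambda\sum_{i\ge i_0}i\,2^{-3i/4}\le Ce^{6K}4^k.$$

This completes the induction. ■

**Theorem 8** *For $n\ge4$ and $\tau\ge1$, both $\mathcal L(v^*)$ and $\mathcal N(1/32)$ can be of order $\Phi:=n\log(1+\sqrt\tau/n)$.*

**Proof** Put $\mu=\min\{n,\sqrt\tau\}$, so that $\Phi\le\mu(1+\log(\sqrt\tau/\mu))$. Let $A$ be a sufficiently large absolute constant.

*Case 1: $\mu\ge16A$.* Choose $k\ge4$ with $\mu/(2A)<2^k\le\mu/A$, and let $K=1+\lfloor\frac13\log(\sqrt\tau/\mu)\rfloor$. Then

$$K2^k\ge\frac{\Phi}{8A},\qquad e^{6K}4^k\le\frac{e^6\tau}{A^2}.$$

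Take the following components, all with the same two exits:

- the testers $\mathcal T_{k',r}$, for all $0\le k'\le k$ and all residues $r$;
- for each $k'$, a *selector* state whose action $r$ leads to the entry of $\mathcal T_{k',r}$;
- one separate coin $\mathcal C_+$.

Apply Lemma 10 to their union. For large $A$ there are at most $n$ states. Moreover, the mean exit times in Lemmas 11 and 12(b), increased by one, are at most $\tau/64$. For those policies, the last term in Lemma 10 is at most $1/32$. Every state has $O(2^k+K)=O(n+\log\tau)$ actions.

We use only parameters with $s=6j+u$, where $0\le j<K/2$ and $u\in[1,2]$.

The entry of $\mathcal T_{k,0}$ has optimal value at most $1/16$ when $u\in\Gamma_{k,0}$. Its optimal value is at least $1/4$ when $u$ is midway between consecutive points of this set. Its total variation is therefore at least

$$\frac K2\cdot\frac{2^k}8\cdot\frac3{16},$$

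which proves the bound on the length.

For the second bound, we also require $u\in1+4\cdot2^{-k}\mathbb Z$. This leaves at least $K2^k/8$ parameters. We show that no policy is $1/32$-optimal at two of them, say $s=6j+u$ and $s'=6j'+u'$. Suppose that $\pi$ is such a policy.

First let $j\ne j'$, so that $|s-s'|\ge5$. Let $\bar b$ be the mean action of $\pi$ at the entry of the separate coin. By Jensen's inequality, its rejection probability at $s$ is at least $q(|s+\log\bar b|)$. Near-optimality bounds this probability by $q(2)+1/16<q(5/2)$. The same holds at $s'$. Hence both $s$ and $s'$ are at distance less than $5/2$ from $-\log\bar b$, a contradiction.

Now let $u\ne u'$. Choose $k'\le k$ such that $h'=2^{-k'}$ satisfies $4h'\le|u-u'|<8h'$. At both parameters, the selector of level $k'$ has optimal value at most $2^{-16}+1/32$. Its value under $\pi$ is thus below $1/8$.

By Lemma 12(a), $\pi$ gives probability less than $1/2$ to the residues with $\operatorname{dist}(u,\Gamma_{k',r})\ge2h'$. The same is true for $u'$. So some $\Gamma_{k',r}$ contains points $c,c'$ with $|c-u|<2h'$ and $|c'-u'|<2h'$. Then $0<|c-c'|<12h'$, although $c-c'$ is a multiple of $16h'$. This is again a contradiction.

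*Case 2: $\mu<16A$ and $\tau\ge128e^6$.* Use the coin $\mathcal C_+$ alone, with $K=\lfloor\frac16\log(\tau/128)\rfloor$. It has four states including the exits, and $2e^{6K}\le\tau/64$. The value of its entry has total variation at least $K(q(3)-q(0)-1/32)\ge K/3$. The argument for $j\ne j'$ gives $\mathcal N(1/32)\ge K/2$. In this case $\Phi=O(K)$.

*Case 3: $\tau<128e^6$.* Here $\Phi\le\sqrt\tau=O(1)$. Example (2) has length at least $1/3$, and $\mathcal N(1/32)\ge1$. ■

**Theorem 13** *With $2k+6$ states, $m$ actions and sufficiently large $\tau$, the optimal value can cross $[\eta,1-\eta]$ at least $N=(2m-1)^k$ times.*

**Proof** Let $\gamma=\eta/2$, and define $d>0$ by $\cosh d=\gamma^{-2}$. Put $D_j=d(2m-1)^{k-j}$ and $D=D_0$. For $\theta=e^{-s}$ with $0\le s\le D$, let

$$u_j=\operatorname{dist}(s,2D_j\mathbb Z),\qquad w=\theta e^{-D}.$$

The tester has an entry $o$, a state $y$, and states $x_j^0,x_j^1$ for $0\le j\le k$. In the following list, all unassigned probability leads to $o$.

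- State $o$ accepts with probability $w/(2\gamma)$ and moves to $x_k^0$ with probability $1/2$.
- State $y$ rejects with probability $\theta$.
- States $x_0^0$ and $x_0^1$ reject with probability $e^{-D-c}/2$ and move to $y$ with probability $\theta e^{c-D}/2$. Here $c=0$ for $x_0^0$ and $c=D$ for $x_0^1$.
- The actions at $x_{j+1}^0$ are the numbers $c=iD_{j+1}$ with even $i\in\{0,\dots,2m-1\}$. Those at $x_{j+1}^1$ have odd $i$. Action $c$ moves to $x_j^0$ with probability $\sinh(D_j-c)/\sinh D_j$, and to $x_j^1$ with probability $\sinh c/\sinh D_j$.

These probabilities are affine in $\theta$. They are valid because $e^{-D}\le\gamma^2$ and $\sinh$ is superadditive on $[0,\infty)$.

We claim that the least probability of rejection before returning to $o$ is $w\cosh u_j$ from $x_j^0$, and $w\cosh(D_j-u_j)$ from $x_j^1$. For $j=0$ this follows from

$$\tfrac12\big(e^{-c}+\theta^2e^c\big)=\theta\cosh(s-c).$$

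For the induction step we use the identity

$$\sinh(D_j-c)\cosh u_j+\sinh c\,\cosh(D_j-u_j)=\sinh D_j\,\cosh(u_j-c).$$

It shows that action $c$, followed by optimal choices, gives probability $w\cosh(u_j-c)$. We have $u_j\in[0,D_j]$ and $s\equiv\pm u_j$ modulo $2D_j$, and $2D_j$ is a multiple of $2D_{j+1}$. So the minimum of $|u_j-iD_{j+1}|$ is $u_{j+1}$ over even $i$, and $D_{j+1}-u_{j+1}$ over odd $i$. This proves the claim.

The least probability of eventual rejection from $o$ is therefore

$$\frac{\cosh u_k}{\cosh u_k+1/\gamma}.$$

At $\theta_j=e^{-jd}$, $0\le j\le N$, this is below $\gamma$ for even $j$ and above $1-\gamma$ for odd $j$.

An excursion from $o$ takes at most $k+3$ steps. The mean number of excursions is at most $2\gamma/w\le e^{2D}$. Lemma 10 now gives the stated values, with $\tau_0=4(k+3)e^{2D}/\eta$.

Finally, a policy that is $1/4$-optimal at $\theta_j$, for even $j$, has value at most $3/8$ at $o$. Its value at $\theta_{j+1}$ is at least $7/8$. Its length is at most $n$ by Theorem 7, so it can serve at most $2n$ of the $(N+1)/2$ even indices. Hence $\mathcal N(1/4)\ge N/(4n)$. ■

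**Corollary 14** *The average of $\rho_r$ is at most $2r\mathcal L(v^*)/(1-\alpha)$, and its ratio to $r$ tends to $\mathcal L(v^*)/(1-\alpha)$.*

**Proof** The quantity $(1-\alpha)\rho_r(\theta)$ is at most the integral of $\|\partial v^*\|_\infty$ over $[\theta-r,\theta+r]\cap[0,1]$. Fubini's theorem gives the inequality.

At all but finitely many $\theta$, the ratio $(1-\alpha)\rho_r(\theta)/r$ tends to $\|\partial_\theta v^*_\theta\|_\infty$. It is bounded by $\tau$, by Theorem 3. Dominated convergence gives the limit. ■

## References

S. Aaronson and A. Drucker. Advice coins for classical and quantum computation. In *Proceedings of ICALP*, 2011.

X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

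A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra and its Applications*, 356:253–274, 2002.

B. Cs. Csáji and L. Monostori. Value function based reinforcement learning in changing Markovian environments. *Journal of Machine Learning Research*, 9:1679–1709, 2008.

C. Dwork and L. Stockmeyer. Finite state verifiers I: The power of interaction. *Journal of the ACM*, 39:800–828, 1992.

E. A. Feinberg and G. He. Differential properties of objective and value functions for discounted Markov decision processes with finite state and action sets. arXiv:2610.39326, 2026.

M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41:765–782, 1970.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

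E. Lehrer, E. Solan, and O. N. Solan. The value functions of Markov decision processes. *Operations Research Letters*, 44:587–591, 2016.

F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32:733–742, 1986.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. In *Reinforcement Learning Conference*, 2024.

K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19:213–219, 1980.

C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

R. Ortner, P. Gajane, and P. Auer. Variational regret bounds for reinforcement learning. In *Proceedings of UAI*, 2019.

E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16:831–845, 2003.

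S. Sorin and G. Vigeral. Reversibility and oscillations in zero-sum discounted stochastic games. *Journal of Dynamics and Games*, 2:103–115, 2015.

G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dynamic Games and Applications*, 3:172–186, 2013.

B. Ziliotto. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Annals of Probability*, 44:1107–1133, 2016.
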